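# Necessity of Diagonal Concavity and Parity of Dimension for Generalized Variational Inequalities on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Lin, and Yao solved a generalized variational inequality of Minty type under the assumption that the perturbing bifunction is γ-diagonally concave. We ask whether solvability for all operators forces this assumption. For a compact convex domain in a space with separating dual, and for bifunctions lower semicontinuous in the first variable, we prove that it does if and only if the dimension of the domain is even or infinite. The answer is the same for monotone operators and for the larger class admitted by their theorem. In odd dimension $d$, the diagonal inequality remains necessary on sets of $d$ points. For continuous bifunctions, this weaker condition yields solvability for all monotone operators, up to any prescribed error, after the addition of a term which changes none of the diagonal inequalities. The main tool is a new existence theorem in odd dimensions, proved by a degree count.

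**Key Words.** Diagonally concave functions, generalized variational inequalities, Minty variational inequalities, monotone operators, minimax inequalities, Brouwer degree.

## 1. Introduction

Let $E$ be a real Hausdorff topological vector space whose dual $E^*$ separates points, and let $X\subset E$ be nonempty, compact, and convex. Let $f:X\times X\to\mathbb R$ be lower semicontinuous in the first variable, let $T:X\to2^{E^*}$ have nonempty values, and let $\gamma\in\mathbb R$. These assumptions hold throughout. We consider the problem of finding $\bar x\in X$ such that

$$\langle w,\bar x-y\rangle+f(\bar x,y)\le\gamma,\qquad\text{for all }y\in X,\ w\in T(y).\tag{P}$$

Following Zhou and Chen (Ref. 1), $f$ is called γ-diagonally concave if

$$\sum_i\lambda_i f(x,y_i)\le\gamma\tag{1}$$

for every convex combination $x=\sum_i\lambda_iy_i$ of points of $X$. In Ref. 2, Ansari, Lin, and Yao solved (P) for such $f$ and for a class of mappings $T$ containing the monotone ones. For $\gamma=0$, this includes the existence results of Minty (Ref. 3), where $f=0$, and of Debrunner and Flor (Ref. 4), where $f(x,y)=\langle Sx,y-x\rangle$ with $S$ continuous.

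The minimax inequality of Ref. 2 requires only a generalized quasiconcavity, while the result on (P) uses the much stronger condition (1). It is natural to ask whether (1) can be weakened. The known converses of the Minty theorem concern the operator: John (Ref. 5) characterized proper quasimonotonicity, and Lassonde (Ref. 6) monotonicity, by solvability properties. Necessary conditions for a single minimax inequality appear in Refs. 7–8. We know of no earlier study of the bifunctions for which (P) is solvable for all operators.

We show that the answer depends on the parity of $\dim X$, the dimension of the affine hull of $X$. If it is even or infinite, then (1) is necessary (Section 2). If it is odd, there is an existence theorem in which (1) is required only for points whose convex hull does not contain a ball of a fixed radius about $x$ (Section 3). This theorem determines how much of (1) survives for continuous $f$ (Section 4). It also shows that the converse of the result of Ref. 2 fails on every $X$ of odd dimension (Section 5).

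## 2. Necessity in Even and Infinite Dimensions

We begin by naming condition (ii) of Theorem 4.1 in Ref. 2.

**Definition 2.1.** The mapping $T$ is $(f,\gamma)$-pseudomonotone if, for all $x,y\in X$,

$$\inf_{u\in T(x)}\langle u,x-y\rangle+f(x,y)\le\gamma\quad\Longrightarrow\quad\sup_{w\in T(y)}\langle w,x-y\rangle+f(x,y)\le\gamma .$$

Recall that $T$ is monotone if $\langle w-u,y-x\rangle\ge0$ whenever $u\in T(x)$ and $w\in T(y)$. A monotone mapping is $(f,\gamma)$-pseudomonotone for all $f$ and $\gamma$.

**Lemma 2.1.** See Ref. 2, Theorem 4.1, with $X$ compact. If $f$ is γ-diagonally concave and $T$ is $(f,\gamma)$-pseudomonotone, then (P) has a solution.

Let $\delta_k(f)$ be the supremum of the left side of (1) over convex combinations of at most $k+1$ points, and let $\delta(f)=\sup_k\delta_k(f)$. Put

$$v(f)=\sup_{T\text{ monotone}}\ \inf_{x\in X}\ \sup_{y\in X,\,w\in T(y)}\big[\langle w,x-y\rangle+f(x,y)\big].$$

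The infimum is attained, by lower semicontinuity. Hence, $v(f)\le\gamma$ means that (P) is solvable for every monotone $T$, while $\delta(f)\le\gamma$ means that $f$ is γ-diagonally concave. Lemma 2.1 gives $v(f)\le\delta(f)$.

We shall use the following standard form of the Carathéodory theorem.

**Lemma 2.2.** Every convex combination $x=\sum_i\lambda_iy_i$ can be replaced by a representation of $x$ by affinely independent points among the $y_i$, without decreasing $\sum_i\lambda_if(x,y_i)$. In particular, $\delta(f)=\delta_d(f)$ if $\dim X=d<\infty$.

**Proof.** The weights representing $x$ form a polytope. The given linear function attains its maximum at an extreme point, whose support corresponds to affinely independent points. □

**Theorem 2.1.** Let $m\ge0$ be an integer with $2m\le\dim X$, and let $\gamma<\delta_{2m}(f)$. Then, there is a single-valued affine monotone mapping $T$ of finite rank for which (P) has no solution. Consequently, $\delta_{2m}(f)\le v(f)$.

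**Proof.** Choose a convex combination $x_0=\sum_{i=0}^{2m}\lambda_iy_i$ violating (1). By Lemma 2.2, and by adding points of weight zero, we may suppose that $y_0,\dots,y_{2m}\in X$ are affinely independent. Each $f(\cdot,y_i)$ is bounded below, so

$$\lambda\mapsto\sum_i\lambda_if\Big(\sum_j\lambda_jy_j,\ y_i\Big)$$

is lower semicontinuous on the simplex. Thus, we may also suppose that all $\lambda_i>0$. Translate so that $x_0=0$. The set

$$U=\Big\{x\in X:\sum_i\lambda_if(x,y_i)>\gamma\Big\}$$

is open in $X$ and contains $0$.

The span $L$ of the $y_i$ has even dimension. Fix an inner product $(\cdot,\cdot)$ and an invertible skew-symmetric map $J$ on $L$. Since $E^*$ separates points, there is a continuous linear projection $P:E\to L$. The closed sets $\{x\in X:Px=0,\ \ell(x)=0\}$, where $\ell\in E^*$ vanishes on $L$, have intersection $\{0\}$. By compactness, there are finitely many such functionals $\ell_j$ with

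$$\{x\in X:Px=0\text{ and }\ell_j(x)=0\text{ for all }j\}\subset U.\tag{2}$$

Define a monotone linear map $A:E\to E^*$ by

$$\langle Ay,h\rangle=(JPy,Ph)+\sum_j\ell_j(y)\ell_j(h).$$

Then $\langle Ay_i,x-y_i\rangle=(Jy_i,Px)$, and so

$$\sum_i\lambda_i\langle Ay_i,x-y_i\rangle=0,\qquad\text{for all }x\in X.\tag{3}$$

Hence, for every $N>0$, no point of $U$ solves (P) with $T=NA$.

Let $x\in X\setminus U$. We claim that $\langle Ay,x-y\rangle>0$ for some $y\in X$. If $Px\ne0$, the numbers $(Jy_i,Px)$ are not all zero, because the $Jy_i$ span $L$. By (3), one of them is positive. If $Px=0$, take $y=x/2$. Then, by (2),

$$\langle Ay,x-y\rangle=\tfrac14\sum_j\ell_j(x)^2>0.$$

Since $X\setminus U$ is compact, there are a finite set $Y\subset X$ and $\varepsilon>0$ such that $\max_{y\in Y}\langle Ay,x-y\rangle\ge\varepsilon$ on $X\setminus U$. As $f$ is bounded below on $X\times Y$, no point of $X\setminus U$ solves (P) with $T=NA$ when $N$ is large. □

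**Corollary 2.1.**

(a) If $\dim X$ is even or infinite, then $v(f)=\delta(f)$.

(b) If $\dim X=d$ is odd, then $\delta_{d-1}(f)\le v(f)\le\delta_d(f)$.

**Proof.** Combine Theorem 2.1 with Lemmas 2.1–2.2. □

**Remark 2.1.** Let $\gamma=0$ and $f(x,y)=\varphi(x)-\varphi(y)$, with $\varphi$ lower semicontinuous. If $\dim X\ge2$, Theorem 2.1 shows that $v(f)\le0$ forces $\varphi$ to be convex. On an interval, however, $v(f)\le0$ for every such $\varphi$. Indeed, if $\psi$ is an indefinite integral of a selection of a monotone $T$, then $\psi(y)-\psi(x)\le w(y-x)$ for all $w\in T(y)$, so any minimizer of $\varphi+\psi$ solves (P). We shall see that the exceptional behavior of the line recurs in every odd dimension.

## 3. Existence Theorem in Odd Dimensions

In Sections 3–4, $E=E^*=\mathbb R^d$ with the Euclidean norm. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$.

**Definition 3.1.** Let $r>0$. The function $f$ is γ-diagonally concave up to depth $r$ if (1) holds for every convex combination $x=\sum_i\lambda_iy_i$ such that $B(x,r)\not\subset\operatorname{co}\{y_i\}$.

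For such a combination, separation gives a unit vector $e$ with

$$\langle e,y_i-x\rangle<r,\qquad\text{for all }i.\tag{4}$$

We need three properties of the Brouwer degree $\deg(H,\Omega)$ at $0$; see Ref. 9, Chapter 1. It is invariant under homotopies having no zero on $\partial\Omega$. It is additive over disjoint open subsets of $\Omega$ which together contain all zeros of $H$. Finally, for $x\in\Omega$,

$$\deg(\mathrm{id}-x,\Omega)=1,\qquad\deg(x-\mathrm{id},\Omega)=(-1)^d.$$

Now, we can prove the main existence result.

**Theorem 3.1.** Let $d$ be odd, and let $M,r>0$. Suppose that the following conditions hold:

(i) $|f-\gamma|\le M$, and $f$ is γ-diagonally concave up to depth $r$.

(ii) $S:X\to\mathbb R^d$ is continuous, and $\langle Sx-Sy,x-y\rangle\ge K|x-y|^2$ for all $x,y\in X$, where $K\ge320M/r^2$.

(iii) $T$ is $(F,\gamma)$-pseudomonotone, where $F(x,y)=f(x,y)+\langle Sx,y-x\rangle$, and

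$$\langle w-u,y-x\rangle\ge-M,\qquad\text{for all }x,y\in X,\ u\in T(x),\ w\in T(y).\tag{5}$$

Then, there exists $\bar x\in X$ such that

$$\langle w,\bar x-y\rangle+F(\bar x,y)\le\gamma,\qquad\text{for all }y\in X,\ w\in T(y).$$

In particular, under (i) and (ii), this conclusion holds for every monotone $T$.

**Proof.** We may take $\gamma=0$. Suppose that there is no solution. Each $f(\cdot,y)$ is a supremum of continuous functions with values in $[-M,M]$. By compactness, there are finitely many points $y_i\in X$, vectors $w_i\in T(y_i)$, and continuous functions $g_i\le f(\cdot,y_i)$ with $|g_i|\le M$, such that the functions

$$k_i(z)=g_i(z)-\langle w_i-Sz,y_i-z\rangle$$

satisfy $\Phi(z):=\max_ik_i(z)>0$ on $X$. Put

$$I(z)=\{i:k_i(z)>\Phi(z)/2\},\qquad\alpha_i(z)=\frac{\max\{k_i(z)-\Phi(z)/2,\,0\}}{\sum_j\max\{k_j(z)-\Phi(z)/2,\,0\}},$$

and define a continuous map $G:X\to X$ by $G(z)=\sum_i\alpha_i(z)y_i$. In Steps 1–4, $x$ is an arbitrary fixed point of $G$.

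*Step 1. The point $x$ is deep.* For $i\in I(x)$, we have

$$\langle w_i,x-y_i\rangle+F(x,y_i)\ge k_i(x)>0.$$

Fix $u\in T(x)$. By pseudomonotonicity, $\langle u,x-y_i\rangle+F(x,y_i)>0$ for these $i$. Averaging with the weights $\alpha_i(x)$ removes the terms linear in $y_i-x$ and gives $\sum_i\alpha_i(x)f(x,y_i)>0$. By (i),

$$B(x,r)\subset\operatorname{co}\{y_i:i\in I(x)\}\subset X.\tag{6}$$

*Step 2. Estimates at $x$.* In Steps 2–4, translate $x$ to the origin, and subtract $Sx$ from $S$ and from every $w_i$. This preserves the functions $k_i$ and inequality (5), and it gives $\langle Sz,z\rangle\ge K|z|^2$. For $i\in I(0)$,

$$\langle w_i,y_i\rangle=g_i(0)-k_i(0)<M-\Phi(0)/2<M.\tag{7}$$

By (5) and (7), for $i,j\in I(0)$,

$$\langle w_i,y_j\rangle+\langle w_j,y_i\rangle\le3M-\Phi(0).$$

Let $C=\operatorname{co}\{(y_i,w_i):i\in I(0)\}$. Averaging in $i$ and $j$, we obtain

$$\langle p,z'\rangle+\langle p',z\rangle\le3M-\Phi(0),\qquad\text{for all }(z,p),(z',p')\in C.\tag{8}$$

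By (6), every $z\in B(0,r)$ is the first component of a point of $C$. Taking $z=z'=0$ in (8) shows that

$$\Phi(x)\le3M.\tag{9}$$

Moreover,

$$-\tfrac92M\le\langle p,z\rangle\le\tfrac32M,\qquad\text{for }(z,p)\in C,\ |z|\le r.\tag{10}$$

Indeed, the upper bound is (8) with two equal points. For the lower bound, choose $(-z,p')\in C$. Then (8) gives $\langle p,z\rangle\ge\langle p',z\rangle-3M$, and the upper bound gives $\langle p',z\rangle\ge-\frac32M$.

*Step 3. The function $\Phi$ is large on an annulus.* Let $|z|\le r/2$, and choose a convex combination $(2z,p)=\sum_{i\in I(0)}\beta_i(y_i,w_i)$. By (7) and (10),

$$\begin{aligned}\Phi(z)\ge\sum_i\beta_ik_i(z)&=\sum_i\beta_ig_i(z)-\sum_i\beta_i\langle w_i,y_i\rangle+\langle p,z\rangle+\langle Sz,z\rangle\\&\ge K|z|^2-\tfrac{17}4M.\end{aligned}$$

Since $Kr^2/16\ge20M$, it follows that

$$\Phi(z)>15M,\qquad\text{for }r/4\le|z-x|\le r/2.\tag{11}$$

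As (9) holds at every fixed point, $G$ has no fixed point in this annulus.

*Step 4. The local degree is $-1$.* Let $|z|=r/4$. Choose a convex combination $(z,p)=\sum_{i\in I(0)}\beta_i(y_i,w_i)$, and put $a=p-Sz$. By (10),

$$\langle a,-z\rangle\ge20M-\tfrac32M>0.\tag{12}$$

For every index $j$, inequality (5) gives

$$-M\le\sum_i\beta_i\langle w_j-w_i,y_j-y_i\rangle=\langle w_j-p,y_j-z\rangle-\langle p,z\rangle+\sum_i\beta_i\langle w_i,y_i\rangle.$$

By (7) and (10), we get $\langle w_j-p,y_j-z\rangle\ge-\frac{13}2M$. If $j\in I(z)$, then by (11),

$$\begin{aligned}\langle a,y_j-z\rangle&=g_j(z)-k_j(z)-\langle w_j-p,y_j-z\rangle\\&<\tfrac{15}2M-\tfrac12\Phi(z)<0.\end{aligned}$$

Therefore, $\langle a,z-G(z)\rangle>0$. Together with (12), this shows that the segment joining $z-G(z)$ to $-z$ misses the origin. Consequently,

$$\deg\big(\mathrm{id}-G,\operatorname{int}B(x,r/4)\big)=(-1)^d=-1.\tag{13}$$

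*Step 5. The count.* By the Brouwer theorem, $G$ has a fixed point. Choose a maximal family $x_1,\dots,x_n$ of fixed points with mutual distances greater than $r/2$. Every fixed point lies within distance $r/2$ of some $x_j$, and hence, by Step 3, in $\operatorname{int}B(x_j,r/4)$. These balls are disjoint, and by (6) they lie in $\operatorname{int}X$. Additivity and (13) give

$$\deg(\mathrm{id}-G,\operatorname{int}X)=-n.$$

On the other hand, the homotopy $z-(1-t)G(z)-tx_1$ has no zero on $\partial X$. For $t=0$, this follows from (6). For $t\in(0,1]$, the point $(1-t)G(z)+tx_1$ is interior to $X$. Thus the same degree equals $1$, a contradiction. □

**Remark 3.1.**

(a) The threshold for $K$ depends on neither $d$ nor $X$, and $T$ needs no continuity or boundedness. We have not tried to optimize the constant 320.

(b) Constructing a self-map from a partition of unity, and averaging the monotonicity inequality, are classical devices; see Refs. 3–4 and 10. Usually, one fixed point of $G$ already contradicts (1). Here, fixed points may exist, and the contradiction comes from their sign. The simplest instance of this sign is the inequality $\det(J-K\,\mathrm{id})<0$ for a skew-symmetric matrix $J$ of odd order and $K>0$.

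## 4. Optimal Levels in Odd Dimensions

For $t\in\mathbb R$, put

$$f_t(x,y)=f(x,y)+t\langle x,y-x\rangle.$$

The added term does not change the left side of (1), so $\delta_k(f_t)=\delta_k(f)$ for every $k$. If $\dim X$ is even, $v(f_t)$ is therefore independent of $t$. In odd dimensions, Theorem 3.1 shows that both bounds in Corollary 2.1(b) are approached along this family, for every continuous $f$.

**Theorem 4.1.** Let $d$ be odd, let $X\subset\mathbb R^d$ have nonempty interior, and let $f$ be continuous on $X\times X$. Then, $t\mapsto v(f_t)$ is continuous, takes values in $[\delta_{d-1}(f),\delta_d(f)]$, and satisfies

$$\lim_{t\to+\infty}v(f_t)=\delta_{d-1}(f),\qquad\lim_{t\to-\infty}v(f_t)=\delta_d(f).$$

**Proof.** The bounds come from Corollary 2.1(b). Continuity follows from

$$|v(f_t)-v(f_s)|\le|t-s|\max_{x,y\in X}|\langle x,y-x\rangle|.$$

Let $\gamma>\delta_{d-1}(f)$. We claim that $f$ is γ-diagonally concave up to some depth $r>0$. Otherwise, Lemma 2.2 and (4) give convex combinations $x^n=\sum_{i=0}^d\lambda_i^ny_i^n$ and unit vectors $e^n$ such that

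$$\sum_i\lambda_i^nf(x^n,y_i^n)>\gamma,\qquad\langle e^n,y_i^n-x^n\rangle<1/n.$$

Passing to a subsequence, we obtain $x=\sum_i\lambda_iy_i$ and a unit vector $e$ with

$$\sum_i\lambda_if(x,y_i)\ge\gamma,\qquad\langle e,y_i-x\rangle\le0.$$

The points of positive weight must lie in the hyperplane through $x$ orthogonal to $e$. Lemma 2.2 then gives $\delta_{d-1}(f)\ge\gamma$, a contradiction. So Theorem 3.1 applies with $Sx=tx$ for all large $t$, and yields $v(f_t)\le\gamma$. This proves the first limit.

For the second, fix a convex combination $x_0=\sum_i\lambda_iy_i$. Let $t<0$, and take the constant mapping $T\equiv tx_0$. Then,

$$\sum_i\lambda_i\big[\langle tx_0,x-y_i\rangle+f_t(x,y_i)\big]=|t|\,|x-x_0|^2+\sum_i\lambda_if(x,y_i).$$

The minimum of the right side over $X$ is at most $v(f_t)$, and it tends to $\sum_i\lambda_if(x_0,y_i)$ as $t\to-\infty$. Hence, $\liminf_{t\to-\infty}v(f_t)\ge\delta_d(f)$. □

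**Corollary 4.1.** Under the assumptions of Theorem 4.1, the following statements are equivalent:

(i) Inequality (1) holds for all convex combinations of at most $d$ points.

(ii) For every $\varepsilon>0$, there is $t\in\mathbb R$ such that (P), with $f_t$ and $\gamma+\varepsilon$ in place of $f$ and $\gamma$, is solvable for every monotone $T$.

**Proof.** By Theorem 4.1, $\inf_tv(f_t)=\delta_{d-1}(f)$. □

## 5. Converse of the Existence Theorem

Lemma 2.1 covers all $(f,\gamma)$-pseudomonotone mappings, and these need not satisfy (5). To settle its converse, we construct a bifunction which oscillates near the diagonal in such a way that pseudomonotonicity implies (5). The underlying idea, that generalized monotonicity under sufficiently many shifts gives monotonicity, goes back to Ref. 11; see also Ref. 6, Proposition 2. Here, the shifts are supplied by a single bifunction.

Define a continuous function $\omega\ge0$ on $[0,\infty)$ by

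$$\omega(h)=\sqrt h\,\sin^2(1/h)\quad\text{for }0<h\le1/\pi,\qquad\omega(h)=0\quad\text{otherwise}.$$

**Lemma 5.1.** Let $K>0$, and put $\theta(s,h)=Ks-1-\omega(h)/h$. Let $g$ be a real function on an interval $\Delta$ such that

$$g(s)\ge\theta(s,h)\quad\Longrightarrow\quad g(s+h)\ge\theta(s,h)\tag{14}$$

whenever $s,s+h\in\Delta$ and $0<h\le1/\pi$. Then,

$$g(t)\ge\min\{g(s),Ks-1\},\qquad\text{for all }s<t\text{ in }\Delta.$$

**Proof.** Let $\beta=\min\{g(s),Ks-1\}$ and $R=\{\sigma\in[s,t]:g(\sigma)\ge\beta\}$. Given $\varepsilon\in(0,1/\pi)$, there is $\varepsilon'>0$ such that $\omega(h)/h$ takes every value in $[0,Kt-1-\beta]$ on $[\varepsilon',\varepsilon]$. If $\sigma\in R$ and $\sigma+\varepsilon\le t$, we can thus choose $h\in[\varepsilon',\varepsilon]$ with $\theta(\sigma,h)=\beta$. By (14), $\sigma+h\in R$. Iterating from $s\in R$, and letting $\varepsilon\to0$, we see that $R$ is dense in $[s,t]$.

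Let $\alpha<\beta$. As $\sigma\uparrow t$, the continuous function $\theta(\sigma,t-\sigma)$ has upper limit $Kt-1>\beta$ and lower limit $-\infty$. By density, there is $\sigma\in R$ with $0<t-\sigma<1/\pi$ and $\alpha<\theta(\sigma,t-\sigma)<\beta$. Now (14) gives $g(t)>\alpha$. Since $\alpha<\beta$ was arbitrary, $g(t)\ge\beta$. □

**Theorem 5.1.** Let $\dim X=d$ be odd, and let $\gamma\in\mathbb R$. Then, there is a continuous function $F:X\times X\to\mathbb R$, with $F(x,x)=\gamma$ for all $x$, such that:

(a) $F$ is not γ-diagonally concave;

(b) problem (P), with $F$ in place of $f$, is solvable for every $(F,\gamma)$-pseudomonotone $T$.

**Proof.** After a translation and a choice of inner product, we may suppose that $B(0,1)\subset X\subset\mathbb R^d$. Only the restrictions of the functionals in $T(x)$ to $\mathbb R^d$ matter.

Let $u_0,\dots,u_d$ be the vertices of a regular simplex inscribed in the unit sphere. Then $\sum_ju_j=0$, $\langle u_j,u_l\rangle=-1/d$ for $j\ne l$, and the simplex contains $B(0,1/d)$. Put $r=1/(5d)$ and

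$$b(h)=\max_j\max\{1-|h-u_j|/r,\,0\},\qquad q(h)=-|h|-\omega(|h|)+(1+r)b(h).$$

Choose $M\ge2\operatorname{diam}X$ with $|q|\le M$ on $X-X$. Let $K=320M/r^2$, and define

$$f(x,y)=\gamma+q(y-x),\qquad F(x,y)=f(x,y)+K\langle x,y-x\rangle.$$

We have $F(x,x)=\gamma$. Since $F(0,u_j)=\gamma+r$ for every $j$, statement (a) holds. For (b), we verify the hypotheses of Theorem 3.1 with $Sx=Kx$.

*Diagonal concavity up to depth $r$.* Let $x=\sum_i\lambda_iy_i$ with $B(x,r)\not\subset\operatorname{co}\{y_i\}$. Put $h_i=y_i-x$, and take $e$ as in (4). Some $j$ satisfies $\langle e,u_j\rangle\ge1/d=5r$. Hence, $|h_i-u_j|>r$ for all $i$. We claim that

$$q(h_i)\le-\tfrac12\langle u_j,h_i\rangle.\tag{15}$$

If $b(h_i)=0$, this follows from $q(h_i)\le-|h_i|$. Otherwise, $|h_i-u_l|<r$ for some $l\ne j$, and so

$$q(h_i)\le-(1-r)+(1+r)=2r=\tfrac12(1/d-r)\le-\tfrac12\langle u_j,h_i\rangle.$$

Averaging (15) gives $\sum_i\lambda_if(x,y_i)\le\gamma$.

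*Inequality (5).* Let $T$ be $(F,\gamma)$-pseudomonotone. Parametrize the intersection of $X$ with a line as $x(s)=x'+se$, where $|e|=1$ and $x'\perp e$. Take any selection $u(s)\in T(x(s))$, and put $g(s)=\langle u(s),e\rangle$. For $0<h\le1/\pi$, we have $b(he)=0$, and hence

$$F(x(s),x(s+h))=\gamma+h\,\theta(s,h).$$

Thus Definition 2.1 implies (14). Applying Lemma 5.1 to both orientations of the line, we obtain, for $s<t$,

$$g(t)\ge\min\{g(s),Ks-1\},\qquad g(s)\le\max\{g(t),Kt+1\}.\tag{16}$$

Suppose that $g(s)>g(t)+2$ for some $s<t$. By (16), $Ks\le g(t)+1$ and $g(s)-1\le Kt$. So there is $\sigma\in(s,t)$ with

$$g(t)+1<K\sigma<g(s)-1.$$

The first inequality of (16), applied to $\sigma<t$, gives $g(\sigma)\le g(t)$. The second, applied to $s<\sigma$, gives $g(\sigma)\ge g(s)$. This is a contradiction.

Since the line and the selection were arbitrary, we conclude that

$$\langle w-u,y-x\rangle\ge-2|y-x|\ge-M,\qquad\text{for all }u\in T(x),\ w\in T(y).$$

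Theorem 3.1 now yields (b). □

Finally, we answer the question raised in Section 1.

**Theorem 5.2.** Let $X$ be a nonempty compact convex subset of a real Hausdorff topological vector space with separating dual, and let $\gamma\in\mathbb R$. Let $f$ range over the real functions on $X\times X$ which are lower semicontinuous in the first variable. Then, the following statements are equivalent:

(i) The dimension of $X$ is even or infinite.

(ii) Every $f$ for which (P) is solvable for all monotone $T$ is γ-diagonally concave.

(iii) Every $f$ for which (P) is solvable for all $(f,\gamma)$-pseudomonotone $T$ is γ-diagonally concave.

**Proof.** Corollary 2.1(a) shows that (i) implies (ii). Since monotone mappings are $(f,\gamma)$-pseudomonotone, (ii) implies (iii). By Theorem 5.1, (iii) implies (i). □

**Remark 5.1.**

(a) The dependence on parity is a feature of the Minty form. Consider instead the inequality $\langle T\bar x,\bar x-y\rangle+f(\bar x,y)\le\gamma$ on $X\subset\mathbb R^d$. If $x_0=\sum_i\lambda_iy_i$ and $Tx=N(x-x_0)$, a solution $x_N$ satisfies

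$$N|x_N-x_0|^2+\sum_i\lambda_if(x_N,y_i)\le\gamma.$$

Letting $N\to\infty$ gives (1) at $x_0$, for every $d$.

(b) In odd dimensions, Theorem 4.1 shows that $v(f)$ is not determined by the numbers $\delta_k(f)$. Indeed, the function $f$ in the proof of Theorem 5.1 has $\delta_{d-1}(f)\le\gamma<\delta_d(f)$, so $v(f_t)$ is not constant. We do not give a formula for $v(f)$ for an individual $f$ in this case.

## References

1. ZHOU, J. X., and CHEN, G., *Diagonal Convexity Conditions for Problems in Convex Analysis and Quasi-Variational Inequalities*, Journal of Mathematical Analysis and Applications, Vol. 132, pp. 213–225, 1988.
2. ANSARI, Q. H., LIN, Y. C., and YAO, J. C., *General KKM Theorem with Applications to Minimax and Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 104, pp. 41–57, 2000.
3. MINTY, G. J., *On the Simultaneous Solution of a Certain System of Linear Inequalities*, Proceedings of the American Mathematical Society, Vol. 13, pp. 11–12, 1962.
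4. DEBRUNNER, H., and FLOR, P., *Ein Erweiterungssatz für monotone Mengen*, Archiv der Mathematik, Vol. 15, pp. 445–447, 1964.
5. JOHN, R., *A Note on Minty Variational Inequalities and Generalized Monotonicity*, Generalized Convexity and Generalized Monotonicity, Lecture Notes in Economics and Mathematical Systems, Springer Verlag, Berlin, Germany, Vol. 502, pp. 240–246, 2001.
6. LASSONDE, M., *Convex KKM Maps, Monotone Operators and Minty Variational Inequalities*, arXiv:1503.06363, 2015.
7. TIAN, G., *A Full Characterization on Fixed-Point Theorem, Minimax Inequality, Saddle Point, and KKM Theorem*, MPRA Paper 57929, 2012.
8. RUIZ GALÁN, M., *A Concave-Convex Ky Fan Minimax Inequality*, Minimax Theory and Its Applications, Vol. 1, pp. 111–124, 2016.
9. DEIMLING, K., *Nonlinear Functional Analysis*, Springer Verlag, Berlin, Germany, 1985.
10. BROWDER, F. E., *The Fixed Point Theory of Multi-Valued Mappings in Topological Vector Spaces*, Mathematische Annalen, Vol. 177, pp. 283–301, 1968.
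11. AUSSEL, D., CORVELLEC, J. N., and LASSONDE, M., *Subdifferential Characterization of Quasiconvexity and Convexity*, Journal of Convex Analysis, Vol. 1, pp. 195–201, 1994.
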